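# NEARLY OPTIMAL LIPSCHITZ CONSTANTS FOR SELECTING PROPER EFFICIENT POINTS OF COMPACT CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $R^d$, $d\ge2$, be ordered by a nonzero closed convex cone whose dual contains a ball of radius $\varepsilon$ about a unit vector. A proper efficient point can be chosen in each compact convex set with Lipschitz constant $O(d\log^2d/\varepsilon)$ for the Euclidean Hausdorff distance. For circular cones with $\varepsilon\le1/\sqrt2$, no choice of efficient points has a constant below $(d-1)/(68\varepsilon)$.

**1. Introduction.** Let $S\ne\{0\}$ be a pointed closed convex cone in Euclidean space $R^d$, $d\geq 2$. A point $y\in A$ is efficient if $A\cap(y+S)=\{y\}$. Borwein [4] defined the proper efficient points by a tangent cone condition and showed that, for convex problems, they are the maximizers of strictly positive linear functionals. Such a maximizer can jump under a small change in $A$. We ask how stable a choice of one efficient point from every compact convex set can be.

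For points which are merely feasible the answer is classical. The Steiner point has the least Lipschitz constant, and this constant has order $\sqrt d$ (see Przesławski and Yost [10]). Let $L(S)$ be the corresponding constant for efficient points, and let $\varepsilon(S)$ be the largest radius of a ball in the dual cone centered at a unit vector. We prove

$$L(S)\le c\,\frac{d\log^2d}{\varepsilon(S)}\quad\text{for every }S,$$

$$L(S)\ge\frac{d-1}{68\,\varepsilon(S)}\quad\text{for circular }S\text{ with }\varepsilon(S)\le1/\sqrt2 .$$

For the Lorentz cone, then, efficiency raises the constant from order $\sqrt d$ to order $d$, up to a factor $\log^2d$. For the coordinate ordering the bounds obtained have orders $d$ and $d^{3/2}\log^2d$.

The upper bound comes from a choice of an exact subgradient of a convex function which is Lipschitz for the uniform norm. That choice also gives a Lipschitz form of Ekeland's principle [6] for convex functions on $R^d$.

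Stability of the whole efficient set has been studied by Tanino [13], Bednarczuk [3] and others. For scalar convex problems, Attouch and Wets [2] proved that the sets of approximate minimizers vary in a Lipschitz way. The Brøndsted–Rockafellar theorem [5] compares subgradients of two nearby functions, but loses some tolerance at each comparison. The Lipschitz selection theory in [7], [10] concerns convex target sets, and efficient sets are not convex. The closest construction is Sellke's functional Steiner point [11]. It is an average of subgradients, and so need not be a subgradient.

**2. Preliminaries.** We write $B$ for the closed unit ball, $d_H$ for the Hausdorff distance, $S^+$ for the dual cone and $T(A,y)$ for the tangent cone. All sets are nonempty. The symbol $\|\cdot\|$ is the uniform norm of a function or the operator norm of a matrix. The relation $\lesssim$ is inequality up to an absolute constant.

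DEFINITION 1 [4]. An efficient point $y$ of $A$ is *proper* if $T(A-S,y)\cap S=\{0\}$.

For compact convex $A\subset R^d$, Proposition 2 and Theorems 1 and 2 of [4] give two equivalent conditions: $y$ maximizes some $v\in\operatorname{int}S^+$ over $A$; and $T(A,y)\cap S=\{0\}$.

DEFINITION 2. A *rule* assigns an efficient point $F(A)$ to each compact convex $A\subset R^d$. The infimum of the Lipschitz constants of rules, with respect to $d_H$, is $L(S)$.

Nothing is lost by looking only for proper points.

PROPOSITION 1. *Every value of a Lipschitz rule is proper.*

*Proof.* Let $y=F(A)$ and $T=T(A,y)$, and suppose $0\neq s\in T\cap S$. Put $A_t=\operatorname{conv}(A\cup(y+(T\cap tB)))$. As $t\downarrow0$ the sets $(A-y)/t$ increase to a dense subset of $T$, so compactness gives $d_H(A,A_t)=o(t)$. Since $A_t\subset y+T$, any point of $A_t$ at distance less than $t$ from $y$ can be moved in the direction $s$ within $A_t$. Hence $|F(A_t)-y|\ge t$, a contradiction. □

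We use the following standard facts. Linear images of log-concave laws are log-concave. If a real random variable $X$ has a log-concave density and variance $\sigma^2$, then [9, §5]

$$\text{its density is at most }1/\sigma,\qquad P(|X-EX|>a\sigma)\le e^{1-a}.\tag{1}$$

For probability densities $\mu,\mu'$ with relative entropy $\mathrm{KL}=E'\log(\mu'/\mu)$, the entropy inequality and Pinsker's inequality read

$$E'Y\le\mathrm{KL}+\log Ee^Y,\qquad\int(\mu-\mu')_+\le\sqrt{\mathrm{KL}/2}.\tag{2}$$

**3. Geometric motivation.** Let $S=\{(x,t):t\ge|x|\}\subset R^2$.

*Example 1.* On the segment from $(-1,-r)$ to $(1,r)$, the maximizer of $t$ jumps as $r$ changes sign.

*Example 2.* For $0<r<1/2$, the segments from the origin to $(r,0)$ and to $(r,2r^2)$ are within $2r^2$ of each other. Their points nearest to $(0,1)$ are at least $r$ apart. Minimizing the distance to a reference point is therefore not Lipschitz either.

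Averaging over weights restores stability but leaves the efficient set. We shall average with a Gibbs law and lower its temperature to zero, as in simulated annealing [8]. Each halving of the temperature may add to the sensitivity, and there are infinitely many halvings. Long ranges in which the law changes little are therefore crossed in one step, as in adaptive annealing [12]. That step is implicit in the directions where the law is wide and explicit in the others, a device familiar from stiff differential equations [1].

A bounded potential will limit the number of steps to $O(d\log d)$, and their sensitivities will add in squares.

**4. Some smoothing estimates.** Until the end of the proof of Theorem 1, $d$ exceeds a sufficiently large absolute constant, and

$$\Theta=2d\log d,\qquad\rho=\sqrt{40\Theta},\qquad\eta=1/d.$$

Let $f$ be continuous and convex on $\rho B$. Put

$$f^*(x)=\max_{w\in\rho B}(\langle x,w\rangle-f(w)),\qquad g_x(w)=f(w)-\langle x,w\rangle+f^*(x)\ge0 .$$

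Thus $g_x(w)=0$ exactly when $x\in\partial f(w)$.

DEFINITION 3. A *state* is a pair $z=(x,t)$ with $x\in R^d$ and $t>0$. For $u\in R^d$ let

$$V_z(u)=\min_{w\in\rho B}\Big\{\frac{f(w)-\langle x,w\rangle}{t}+\frac{|w-u|^2}{2\eta^2}\Big\},\qquad\Phi(z)=t\log\int\frac{e^{-V_z(u)}\,du}{(2\pi\eta^2)^{d/2}} .$$

The minimizer is denoted $w=w(u)$. Let $\mu$ be the probability density proportional to $e^{-V_z}$, with mean $m=m(z)$ and covariance $C$. Set $h=\partial\Phi/\partial t$ and $\Psi=h+|m|^2/2$.

As a Moreau envelope, $V_z$ is convex and $C^1$, and $w=u-\eta^2\nabla V_z$ is monotone and nonexpansive. In particular $\mu$ is log-concave.

To compare $f_0$ and $f_1$, put $k=f_1-f_0$, $\delta=\|k\|$ and $f=f_0+\alpha k$ for $0\le\alpha\le1$. A dot denotes the total derivative in $\alpha$, on which the state may also depend. The minimizer $w$ is unique and lies in a compact set, so $V_z$ is $C^1$ in $(z,\alpha)$. Differentiation under the integral gives, for polynomials $P$,

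$$t\,(EP(u))^{\displaystyle\cdot}=\operatorname{Cov}(P(u),Z),\qquad Z=\langle\dot x,w\rangle-k(w)+\dot t\,g_x(w)/t.\tag{3}$$

In particular $\Phi$, $m$ and $C$ are $C^1$ in $(z,\alpha)$. We measure a variation of the state by

$$\omega=|C^{1/2}\dot x|+\delta+d^2|\dot t| .$$

PROPOSITION 2. (a) *$\Phi$ is convex, $\nabla_x\Phi=m=Ew$, and $0\le g_x(m)/t\le h\le\Theta$.*

(b) *The matrix $H=C-\eta^2I$ equals $\operatorname{Cov}(u,w)$, and $\operatorname{Cov}(w)\preceq H\preceq C\preceq4\rho^2I$. The $L^2(\mu)$ norm of $g_x(w)/t$ is $\lesssim d$.*

(c) *One has $t\dot m=H\dot x+C^{1/2}\xi$ with $|\xi|\le\delta+d^2|\dot t|$. Moreover*

$$t|C^{-1/2}\dot m|\le\omega,\qquad t\|C^{-1/2}\dot CC^{-1/2}\|\lesssim\omega .$$

*Proof.* (a) The function $-V_z(u)$ is a maximum of affine functions of $(x/t,1/t)$. By Hölder's inequality $\Phi/t$ is convex in these variables. So $\Phi$ is the restriction of a perspective function, and is convex.

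Since $E\nabla V_z=0$, we have $Ew=m$. Differentiation gives $\nabla_x\Phi=Ew$ and

$$th=\Phi+E(f(w)-\langle x,w\rangle)=\Phi-f^*(x)+Eg_x(w).\tag{4}$$

Testing the minimum defining $V_z$ with a zero of $g_x$ shows that $\Phi\ge f^*(x)$. The lower bound for $h$ follows by Jensen's inequality. Next,

$$V_z(u)+\frac{f^*(x)}t\ge\frac{\operatorname{dist}(u,\rho B)^2}{2\eta^2}\ge\frac{|u|^2}{4\rho^2}-\frac12 .$$

Hence $\Phi\le f^*(x)+t(\frac12+d\log(\sqrt2\rho/\eta))\le f^*(x)+\Theta t$ for every $t$. Convexity in $t$ gives $h\le\Theta$.

(b) Integration by parts gives $\operatorname{Cov}(u,\nabla V_z)=I$, so $\operatorname{Cov}(u,w)=H$. For a vector $a$ it also gives

$$\operatorname{Var}\langle w,a\rangle=\langle Ha,a\rangle-\eta^2E\,\partial_a\langle w,a\rangle\le\langle Ha,a\rangle .$$

If $|a|=1$ and $\sigma^2=\langle Ca,a\rangle$, then $\sigma^2-\eta^2\le\sigma\rho$, so $\sigma\le2\rho$.

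The convex function $U=V_z+f^*(x)/t$ dominates $g_x(w)/t$ and vanishes at some $u_0$. From $U((u+u_0)/2)\le U(u)/2$ we get $Ee^{U/2}\le2^d$, which gives the $L^2$ bound.

(c) By (b), $Z$ has standard deviation at most $\omega$, and $Z-\langle\dot x,w\rangle$ has standard deviation at most $\delta+d^2|\dot t|$. Now use (3) and the Cauchy–Schwarz inequality. For the last estimate, note that $t\langle\dot Ca,a\rangle=\operatorname{Cov}(\langle u-m,a\rangle^2,Z)$ and bound the fourth moment by (1). □

The next result compares two states whose temperatures may have any ratio. Primes refer to the colder state.

PROPOSITION 3. *Let $z=(x,t)$ and $z'=(y,s)$, with $s<t$, and put $v=(x-y)/(t-s)$. Suppose $|v|\le3\rho$ and*

$$\langle\nabla\Phi(z)-\nabla\Phi(z'),z-z'\rangle\le2(t-s).$$

*Then $|C^{-1/2}(m'-m)|\lesssim1$, and $C\lesssim C'\lesssim C$ as quadratic forms. With $Z_0=\langle v,w'\rangle+g_y(w')/s$ one also has*

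$$|C'^{-1/2}\operatorname{Cov}'(u,Z_0)|\lesssim\sqrt{t/(t-s)}\,\log d.\tag{5}$$

*Proof.* Testing the minimum defining $V_z$ with $w'$ gives

$$\log\frac{\mu'}{\mu}\le X:=\frac{f(w')-\langle x,w'\rangle+\Phi(z)}{t}-\frac{f(w')-\langle y,w'\rangle+\Phi(z')}{s}.$$

By (4) at $z'$ and the convexity of $\Phi$,

$$b:=E'X=\frac{\Phi(z)-\Phi(z')-\langle\nabla\Phi(z'),z-z'\rangle}{t}\le\frac{2(t-s)}{t}.$$

Thus $\mathrm{KL}\le b\le2$.

Fix $a\neq0$, and let $\sigma,\sigma'$ be the standard deviations of $\langle u,a\rangle$ under $\mu,\mu'$. Taking $Y=|\langle u-m,a\rangle|/(2\sigma)$ in (2) and using (1) gives $E'|\langle u-m,a\rangle|\lesssim\sigma$. This bounds $\langle m'-m,a\rangle$. By the density bound in (1), it also gives $\sigma'\lesssim\sigma$.

The slab $I=\{|\langle u-m',a\rangle|\le2\sigma'\}$ has $\mu'(I)\ge3/4$ and $\mu(I)\le4\sigma'/\sigma$. Taking $Y=-1_I\log\mu(I)$ in (2) gives $\sigma\lesssim\sigma'$.

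Finally, $E'X_-\le E'(\log(\mu/\mu'))_+\le\int(\mu-\mu')_+$, so $E'|X|\le b+\sqrt{2b}$. Direct calculation shows that $Z_0+tX/(t-s)$ is constant. Hence $Z_0-E'Z_0$ has $L^1(\mu')$ norm $\lesssim\sqrt{t/(t-s)}$. Its $L^2(\mu')$ norm is at most $d^2$, by Proposition 2(b).

Split its covariance with $\langle u,a\rangle$ according to whether $|\langle u-m',a\rangle|$ exceeds $10\sigma'\log d$. Below this level use the $L^1$ bound. Above it use the $L^2$ bound and (1). This proves (5). □

**5. Selection of subgradients.** We define three operations on states: a flow, a proximal step and a long step. None raises the temperature, and each is a $C^1$ map of the state and $\alpha$.

The *flow* starts at $(y,s)$ and follows $dx/dt=m(x,t)$ down to $t=s/d^3$. The field is bounded and $C^1$, so this is well defined.

PROPOSITION 4. *The flow does not increase $\Psi$, and its endpoint $(x,t)$ satisfies*

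$$|\dot x|^2+d^5\dot t^2\le(1+d^{-3/2})\big(|\dot y-m(y,s)\dot s|^2+\dot s^2\big)+2\delta^2\log d.\tag{6}$$

*Proof.* Take two points of the trajectory with temperatures $t'<t$. Monotonicity of $\nabla\Phi$ gives $h-h'+\langle m-m',m\rangle\ge-O((t-t')^2)$. Hence $\Psi-\Psi'\ge-O((t-t')^2)$. Summing over fine partitions proves the first assertion.

Let $q$ be the $\alpha$-derivative of the trajectory at a fixed temperature. Initially $q=\dot y-m(y,s)\dot s$. In the variable $\theta=-\log t$, Proposition 2(c) gives

$$\frac{d|q|^2}{d\theta}\le-2\langle Hq,q\rangle+2\delta|C^{1/2}q|\le2\eta^2|q|^2+\delta^2/2 .$$

Integrate over an interval of length $3\log d$. At the endpoint $\dot t=\dot s/d^3$ and $\dot x=q+m\dot t$, so $|\dot x|^2\le(1+d^{-2})|q|^2+2d^2\rho^2\dot t^2$. This gives (6). □

The other two operations share a construction. Fix $z=(x,t)$ and a symmetric matrix $0\preceq\chi\preceq I$. For $0<s\le t$ and $p\in R^d$ put

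$$v=m+\chi p,\qquad y=x-(t-s)v,$$

$$J(p,s)=\Phi(y,s)+(t-s)\big(\tfrac12|m|^2+\langle m,\chi p\rangle+\tfrac12\langle\chi p,p\rangle\big),\qquad G(s)=\min_pJ(p,s).$$

For $s<t$, the function $J$ is strongly convex in $p$ on the range of $\chi$. The minimum is therefore attained and determines $\chi p$. It is characterized by $\chi(m(y,s)-m-p)=0$. So exactly one minimizer satisfies

$$p=m(y,s)-m.\tag{7}$$

We always use this $p$, with $p=0$ when $s=t$, and put $z'=(y,s)$. Write $\kappa=(t-s)/s$. The Jacobian of (7) in $p$ is $I+\kappa H'\chi$, which is invertible. Thus $p$, $y$ and $G$ are $C^1$ in all the data, and derivatives of $G$ may be computed with $p$ held fixed.

In the variables $((t-s)p,s)$ the function $J$ is jointly convex, so $G$ is convex. Differentiation and substitution give

$$G'(s)=\Psi(z')-\tfrac12\langle(I-\chi)p,p\rangle\le G'(t)=\Psi(z),\tag{8}$$

$$0\le\langle\nabla\Phi(z)-\nabla\Phi(z'),z-z'\rangle=(t-s)\big(G'(t)-G'(s)-\tfrac12\langle\chi p,p\rangle\big).\tag{9}$$

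The *proximal step* is the case $\chi=I$, $s=t/(1+\kappa_0)$. Here $\kappa_0=3c_1\log^2d$, where $c_1$ is the absolute constant of Proposition 6 below. The proof of that proposition does not involve $\kappa_0$.

PROPOSITION 5. *The proximal step does not increase $\Psi$. If $\omega'$ is the value of $\omega$ at its endpoint, then*

$$|\dot y|^2+\tfrac13\kappa_0\omega'^2\le(1+d^{-3/2})(|\dot x|^2+d^5\dot t^2)+4\kappa_0\delta^2.\tag{10}$$

*Proof.* The first assertion is (8). Put $a=\dot x-(\dot t-\dot s)m'$. Differentiating $y=x-(t-s)m'$ gives

$$\dot y+\kappa_0H'\dot y=a-\kappa_0C'^{1/2}\xi,\qquad|\xi|\le\delta+d^2|\dot t| .$$

The inner product with $\dot y$ yields

$$(1-2\kappa_0\eta^2)|\dot y|^2+\kappa_0|C'^{1/2}\dot y|^2\le|a|^2+\kappa_0|\xi|^2 .$$

Now use $|a|^2\le(1+d^{-2})|\dot x|^2+2d^2\rho^2\dot t^2$ and $\omega'^2\le3(|C'^{1/2}\dot y|^2+\delta^2+d^4\dot t^2)$. □

For the long step, fix an absolute constant $0<\tau<1$ so small that Proposition 3 gives $2\tau^2|C^{-1/2}(m'-m)|^2\le1$. Fix a smooth $\psi:[0,\infty)\to[0,1]$ which is $0$ on $[0,\tau^2]$ and $1$ on $[2\tau^2,\infty)$, and take $\chi=\psi(C)$.

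Let $\gamma>0$. The function $G'(s)-\gamma/s$ is continuous and strictly increasing on $(0,t]$, and tends to $-\infty$ at $0$. Let $s(\ell)$ be the point where it equals $\ell$, or $t$ if there is no such point.

DEFINITION 4. The *long step at level $\Lambda$* moves $z$ to $z'=(y,s)$, where

$$s=\int_{\Lambda-2}^{\Lambda-1}s(\ell)\,d\ell .$$

PROPOSITION 6. *Suppose $\Psi(z)\le5\Theta$, $\Psi(z)-\gamma/t\le\Lambda$ and $|\Lambda|\le2\Theta$. Then*

$$\Psi(z')\le\Psi(z)+\tfrac12,\qquad\Psi(z')-\gamma/s\le\Lambda-\tfrac12,\tag{11}$$

*and, for an absolute constant $c_1$,*

$$|\dot y-m'\dot s|^2+\dot s^2\le|\dot x|^2+c_1\omega^2\log^2d.\tag{12}$$

*Proof.* (i) *The potential.* At every temperature $s\in[s(\Lambda-2),t]$ we have $G'(t)-G'(s)\le2$. By (9), Proposition 3 applies whenever such an $s$ is below $t$, and $\langle\chi p,p\rangle\le4$. Since $I-\chi\preceq2\tau^2C^{-1}$,

$$|C^{-1/2}p|\lesssim1,\qquad\langle(I-\chi)p,p\rangle\le1,\qquad|p|^2\le5.\tag{13}$$

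The chosen temperature lies between $s(\Lambda-2)$ and $s(\Lambda-1)$. Hence $G'(s)-\gamma/s\le\Lambda-1$, and (11) follows from (8).

(ii) *The variation of $\chi$.* Put $|a|_*=|C^{1/2}a|+|C^{-1/2}a|$, so that $|a|\le|a|_*$. We claim that

$$t|(I-\chi)\dot m|_*\lesssim\omega,\qquad|(I-\chi)p|_*\lesssim1,\qquad t|\dot\chi p|_*\lesssim\omega.\tag{14}$$

The first two bounds follow from $|(I-\chi)a|_*\lesssim|C^{-1/2}a|$.

For the third let $M=(I+C)^{-1}$. Since $\dot M=-M\dot CM$, Proposition 2(c) gives $\|\dot M\|+\|C^{\pm1/2}\dot M\|\lesssim\omega/t$. There are fixed $\psi_1,\psi_2\in C_c^\infty(R)$ such that

$$\chi=(I-M)\psi_1(M)=I-M\psi_2(M).$$

The derivative of $e^{i\theta M}$ has norm at most $|\theta|\,\|\dot M\|$. By Fourier inversion, the derivative of $\psi_j(M)$ therefore has norm $\lesssim\|\dot M\|$. Also $C^{-1/2}(I-M)=C^{1/2}M$ has norm at most one. The first expression for $\chi$ now gives $\|C^{-1/2}\dot\chi\|\lesssim\omega/t$, and the second gives $\|C^{1/2}\dot\chi\|\lesssim\omega/t$. This proves (14).

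(iii) *The variation of $s$.* Put

$$\Gamma(\ell)=\max_{0<s\le t}\{\Phi(z)-G(s)-\gamma\log(t/s)-\ell(t-s)\}\ge0 .$$

The unique maximizer is $s(\ell)$, and it depends continuously on the data. So $\Gamma$ is $C^1$ in the data, and $d\Gamma/d\ell=s(\ell)-t$. The chosen temperature is thus $t-\Gamma(\Lambda-2)+\Gamma(\Lambda-1)$.

Let $\ell$ be either of these two levels, and let $0<\alpha<1$. If $\Gamma(\ell)=0$, then $\dot\Gamma(\ell)=0$. Otherwise $s(\ell)<t$ and $\gamma/t<\Psi(z)-\ell\lesssim\Theta$. With primes and $p$ evaluated at $s(\ell)$,

$$\begin{aligned}\dot\Gamma(\ell)={}&-\langle p,\dot x\rangle+E'k(w')-Ek(w)+\dot t\,\big(h-h'+G'(s(\ell))-\gamma/t-\ell\big)\\&+(t-s(\ell))\big(\langle p,(I-\chi)\dot m\rangle+\tfrac12\langle\dot\chi p,p\rangle\big).\end{aligned}$$

The coefficient of $\dot t$ is $O(\Theta)$. By (13) and (14), $|\dot\Gamma(\ell)|\lesssim\omega$. Therefore $|\dot s|\lesssim\omega$.

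(iv) *The variation of $y$.* Differentiate $y=x-(t-s)v$, where $v=m+\chi(m'-m)$. This gives

$$q:=\dot y-v\dot s=\dot x+a+r,$$

$$a=-v\dot t-(t-s)\big((I-\chi)\dot m+\dot\chi p\big),\qquad r=-(t-s)\chi\dot m'.$$

Since $\eta^2I\preceq C\preceq4\rho^2I$, we have $|v|_*\le d^2$. Thus $|a|_*\lesssim\omega$ by (14).

We show that $|r|\lesssim\omega\log d$. We may assume $s<t$. Formula (3) at $z'$, together with (5), gives

$$s\dot m'=H'q+C'^{1/2}\xi',\qquad|\xi'|\lesssim\delta+|\dot s|\sqrt{t/(t-s)}\,\log d .$$

Because $C'\lesssim C$,

$$\Omega:=|C'^{1/2}(\dot x+a)|+|\xi'|\lesssim\omega\sqrt{t/(t-s)}\,\log d .$$

From $\chi^2\preceq\chi$ we get $|r|^2\le-(t-s)\langle r,\dot m'\rangle$, and hence

$$|r|^2+\kappa\langle H'r,r\rangle\le\kappa\,\Omega\,|C'^{1/2}r|.\tag{15}$$

The vector $r$ is in the range of $\chi$, so $\tau|r|\le|C^{1/2}r|\lesssim|C'^{1/2}r|$. For large $d$ this implies $\langle H'r,r\rangle\ge\frac12|C'^{1/2}r|^2$. Now (15) gives $|C'^{1/2}r|\le2\Omega$ and $|r|^2\le2\kappa\Omega^2$. Consequently

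$$|r|^2\lesssim\min(1,\kappa)\,\Omega^2\le\frac{2(t-s)}{t}\,\Omega^2\lesssim\omega^2\log^2d .$$

Also $|C^{-1/2}r|\le|r|/\tau$.

Finally, $\dot y-m'\dot s=\dot x+b$, where $b=a+r-(I-\chi)p\,\dot s$. We have shown that $|b|+|C^{-1/2}b|\lesssim\omega\log d$. Hence $|\langle\dot x,b\rangle|\lesssim\omega^2\log d$, and (12) follows. □

THEOREM 1. *For every $d\ge2$ there is a map $\sigma$ from the continuous convex functions on $B\subset R^d$ to $R^d$ with the following properties. Each $\sigma(f)$ is a subgradient of $f$ at some point of $\frac12B$, and*

$$|\sigma(f_0)-\sigma(f_1)|\lesssim d\log^2d\;\|f_0-f_1\| .$$

*Proof.* Adding variables on which $f$ does not depend reduces the theorem to large $d$. We first work on $\rho B$, with $\gamma>0$ fixed.

Start at $x=0$, $t=1+20(\max f-\min f)$. The density $\mu$ is then within a factor $e^{1/20}$ of the symmetric density belonging to $f=0$. By Proposition 2(b), $|m|\le2\rho(e^{1/20}-1)\le\rho/5$. Hence $\Psi\le2\Theta$.

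Apply the flow once. Then perform $N=\lceil4\Theta\rceil+2$ rounds, numbered $j=0,\dots,N-1$. Round $j$ consists of a proximal step, a long step at level $2\Theta-j/2$, and a flow.

By Propositions 4, 5 and 6, after $j$ rounds

$$\Psi\le2\Theta+j/2\le5\Theta,\qquad\Psi-\gamma/t\le2\Theta-j/2 .$$

This also verifies the hypotheses of Proposition 6 in the next round. At the end $\Psi-\gamma/t\le-1$ while $\Psi\ge0$, so $t\le\gamma$. The final state therefore satisfies

$$|m|\le\sqrt{10\Theta}=\rho/2,\qquad g_x(m)\le\Theta\gamma.\tag{16}$$

Now let $f=f_0+\alpha k$. The initial temperature is $40\delta$-Lipschitz in $\alpha$. All the states are thus Lipschitz in $\alpha$, and the derivative estimates hold almost everywhere. Let $Q_j$ be the value of $|\dot x|^2+d^5\dot t^2$ after $j$ rounds. By (6), $Q_0\lesssim\Theta\delta^2$. Applying (10), (12) and (6) in turn gives

$$Q_{j+1}\le(1+d^{-3/2})^2Q_j+O(\delta^2\log^2d).$$

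Since $Nd^{-3/2}$ is bounded, $Q_N\lesssim\delta^2d\log^3d$. So the final $x$ is a Lipschitz function of $f$, with constant $\lesssim(d\log^3d)^{1/2}$ independent of $\gamma$.

By (16), $\rho|x|/2\le\max f-\min f+\Theta\gamma$. Put $\gamma=1/n$ and take the limits of $x$ and $m$ along one fixed free ultrafilter. The Lipschitz bound persists, and the limits satisfy $x\in\partial f(m)$ and $|m|\le\rho/2$.

For $f$ on $B$, apply this construction to $f(\cdot/\rho)$ and multiply the result by $\rho$. The Lipschitz constant becomes $\lesssim\rho(d\log^3d)^{1/2}\lesssim d\log^2d$. □

COROLLARY 1. *Let $d\geq2$ and $\varepsilon>0$. To each $x\in R^d$ and each proper lower semicontinuous convex $\varphi$ on $R^d$ which is bounded below, one can assign a point $y$ such that*

$$\varphi(y)+\tfrac\varepsilon2|y-x|\le\varphi(x),\qquad\varphi(y)\le\varphi(u)+\varepsilon|u-y|\quad\text{for all }u .$$

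*The assignment satisfies $|y_0-y_1|\lesssim d\log^2d\,(\delta/\varepsilon+|x_0-x_1|)$ whenever $\varphi_0-\delta\le\varphi_1\le\varphi_0+\delta$.*

*Proof.* The conjugate of $\tilde\varphi=\varphi+\frac34\varepsilon|\cdot-x|$ is finite on $\frac34\varepsilon B$. Let $y=\sigma(f)$, where $f(w)=(2/\varepsilon)\tilde\varphi^*(\varepsilon w/2)$. Then $\tilde\varphi(u)\ge\tilde\varphi(y)-\frac14\varepsilon|u-y|$ for all $u$, which gives both inequalities. Conjugation does not increase uniform distances, so Theorem 1 gives the estimate. □

**6. Efficient selections.** From now on $d\ge2$ is arbitrary.

THEOREM 2. *Let $W\subset B$ be compact and convex, with $W+\varepsilon B\subset S^+$ for some $\varepsilon>0$. To each compact convex $A\subset R^d$ and each $x\in R^d$ one can assign a proper efficient point $P(A,x)$ of $A$ so that*

$$|P(A_0,x_0)-P(A_1,x_1)|\lesssim\frac{d\log^2d}{\varepsilon}\big(d_H(A_0,A_1)+|x_0-x_1|\big).$$

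*If $x\in A$, then*

$$\langle v,P(A,x)-x\rangle\ge\tfrac\varepsilon4|P(A,x)-x|\quad\text{for all }v\in W.\tag{17}$$

*In particular, $L(S)\lesssim d\log^2d/\varepsilon(S)$.*

*Proof.* Since $S\neq\{0\}$, we have $\varepsilon\le1$. Let $h_{A-x}$ be the support function of $A-x$, and let $W'=W+\frac12\varepsilon B$. Put

$$f(w)=\frac2\varepsilon\min_{v\in W'}h_{A-x}(v+\varepsilon w/2),\qquad P(A,x)=x+\sigma(f).$$

The function $f$ is convex on $R^d$. On $B$ it changes by at most $(4/\varepsilon)(d_H(A_0,A_1)+|x_0-x_1|)$. This gives the Lipschitz estimate.

Let $q=\sigma(f)\in\partial f(w)$, with $|w|\le\frac12$. Let $\bar v$ attain the minimum at $w$, and put $a=\bar v+\varepsilon w/2\in\operatorname{int}S^+$. For all $v\in W'$ and $u\in R^d$,

$$h_{A-x}(v+\varepsilon u/2)\ge h_{A-x}(a)+\langle q,\varepsilon(u-w)/2\rangle .$$

Taking $v=\bar v$ shows that $q\in\partial h_{A-x}(a)$. So $x+q$ maximizes $a$ over $A$, and is proper.

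Taking $u$ with $v+\varepsilon u/2=a$ shows that $\langle q,v-\bar v\rangle\ge0$. If $x\in A$, it follows that

$$\langle q,v+\varepsilon w/2\rangle\ge\langle q,a\rangle=h_{A-x}(a)\ge0\quad\text{for all }v\in W'.$$

Since $W'+\varepsilon w/2\supset W+\frac14\varepsilon B$, this proves (17). For the last assertion, fix $x$ and let $W$ consist of a unit vector realizing $\varepsilon(S)$. □

COROLLARY 2. *Suppose $y$ maximizes a unit vector $v$ over a compact convex set $A_0$, and $v+\varepsilon B\subset S^+$ with $\varepsilon>0$. Then $y=F(A_0)$ for a rule $F$ with Lipschitz constant $\lesssim d\log^2d/\varepsilon$.*

*Proof.* Take $W=\{v\}$ and $F(A)=P(A,y)$, and apply (17). □

*Remark.* Let $f$ be continuous and concave with respect to $S$ on a compact convex set $X$. Then $\operatorname{conv}f(X)\subset f(X)-S$, so the efficient points of $\operatorname{conv}f(X)$ belong to $f(X)$. Theorem 2 therefore selects a proper efficient value of each such program, with the same Lipschitz bound for uniform changes in $f$.

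**7. Lower bounds.** We construct problems in which each coordinate must be determined at its own scale. One perturbation of small uniform norm can then affect all the coordinates together.

Let $Q=[-1,1]^n$. Let $\mathcal G$ consist of the smooth convex functions on $Q$ with $|f|\le1$ and $|\partial_jf|\le1$ for all $j$. Subgradients refer to the extension by $+\infty$ outside $Q$.

PROPOSITION 7. *Suppose $z:\mathcal G\to R^n$ is $L$-Lipschitz for the uniform norm. Suppose each $z(f)$ is a subgradient of $f$ at a point with at least $n/2$ coordinates in $[-\frac12,\frac12]$. Then $L\ge\sqrt n/12$.*

*Proof.* Put $r=1/(3n)$. Choose a finite set $\Delta\subset[-1,1]$ and a Lipschitz partition of unity $(\pi_a)_{a\in\Delta}$ on $[-1,1]$, with $\pi_a$ supported within $r$ of $a$. Choose smooth functions $0\le\beta_a\le1$ which equal one within $r$ of $a$ and vanish beyond distance $2r$. For a word $c=(c_1,\dots,c_i)$ in $\Delta$, write

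$$\pi_c(w)=\prod_{l\le i}\pi_{c_l}(w_l),\qquad\beta_c(w)=\prod_{l\le i}\beta_{c_l}(w_l).$$

Empty products equal one. Consider

$$f(w)=\sum_{j=1}^n\lambda^j\Big(\frac{w_j^2}{2}+\sum_{c\in\Delta^{j-1}}(a_c+b_cw_j)\beta_c(w)\Big),$$

where the parameters $a_c,b_c$ are independent and uniform on $[-8,8]$. We shall let $\lambda\downarrow0$. The $O$-terms are uniform in the parameters, but may depend on $n$, $L$ and the fixed cutoffs.

The matrix with entries $\lambda^{-(i+j)/2}\partial_i\partial_jf$ is $I+O(\sqrt\lambda)$. So $f\in\mathcal G$ for small $\lambda$, and $z=z(f)$ is Lipschitz in the parameters.

Put $\phi_j(w)=\sum_{c\in\Delta^{j-1}}b_c\beta_c(w)$, a function of $w_1,\dots,w_{j-1}$ only. Let $\Pi$ be the nearest point map onto $[-1,1]$, and define recursively

$$Y_j=\Pi\big(\lambda^{-j}z_j-\phi_j(Y)\big).$$

If $z\in\partial f(w)$, then $z_j-\partial_jf(w)$ is normal to $[-1,1]$ at $w_j$. Also $\lambda^{-j}\partial_jf(w)=w_j+\phi_j(w)+O(\lambda)$. Induction gives $Y=w+O(\lambda)$. Thus, for small $\lambda$, at least $n/2$ indices always satisfy $|Y_j|<1$.

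Fix $c\in\Delta^{j-1}$ and put

$$D_c=\frac{\partial}{\partial b_c}-Y_j\frac{\partial}{\partial a_c}.$$

As functions of $(a_c,b_c)$, the vector $z$ is $O(\lambda^j)$-Lipschitz, and hence $Y_1,\dots,Y_{j-1}$ and $\pi_c(Y)$ are $O(\lambda)$-Lipschitz. Almost everywhere, therefore,

$$\pi_c(Y)D_cY_j=\frac{\partial}{\partial b_c}\big(\pi_c(Y)Y_j\big)-\frac{\partial}{\partial a_c}\big(\tfrac12\pi_c(Y)Y_j^2\big)+O(\lambda).$$

Integrate the two derivatives over their intervals, each of length $16$. Since $|Y_j|\le1$,

$$|E\,\pi_c(Y)D_cY_j|\le\tfrac14E\,\pi_c(Y)+O(\lambda).$$

On the other hand, the definition of $Y_j$ gives, almost everywhere,

$$D_cY_j=1_{\{|Y_j|<1\}}\big(\lambda^{-j}D_cz_j-\beta_c(Y)+O(\lambda)\big).$$

Use $\pi_c\beta_c=\pi_c$, and sum over $c$ and $j$. The result is

$$E\sum_{j=1}^n\sum_{c\in\Delta^{j-1}}\pi_c(Y)\,|\lambda^{-j}D_cz_j|\ge\frac n2-\frac n4-O(\lambda).\tag{18}$$

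Now fix parameters at which $z$ is differentiable, and a word $c\in\Delta^n$ with $\pi_c(Y)>0$. Let $c(j)$ be its initial segment of length $j-1$. The parameter direction $\lambda^{-j}D_{c(j)}$ changes $f$ at the rate

$$k_j(w)=(w_j-Y_j)\beta_{c(j)}(w).$$

For a given $w$, let $i$ be the last index with $\beta_{c(i)}(w)\ne0$. Then $|k_j(w)|\le3r$ for $j<i$, while $|k_i(w)|\le2$ and all later terms vanish. Hence $\|\sum_j\pm k_j\|\le3$ for every choice of signs.

Apply the Lipschitz condition, square, and average over the signs. This gives $\sum_j|\lambda^{-j}D_{c(j)}z|^2\le9L^2$, and so

$$\sum_j|\lambda^{-j}D_{c(j)}z_j|\le3L\sqrt n .$$

Averaging over $c$ with the weights $\pi_c(Y)$ bounds the left side of (18) by $3L\sqrt n$. Let $\lambda\downarrow0$. □

THEOREM 3. *Suppose $S$ contains a linearly isometric copy of*

$$K=\{(x,t)\in R^n\times R:t\ge\alpha\max_j|x_j|\},\qquad\alpha>0.$$

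*Then $L(S)\ge n^{3/2}/(48\alpha)$. In particular:*

(a) *If $S=\{(x,t)\in R^{d-1}\times R:t\ge a|x|\}$ with $0<a\le1$, then*

$$\frac{d-1}{68\,\varepsilon(S)}\le L(S)\lesssim\frac{d\log^2d}{\varepsilon(S)} .$$

(b) *For the coordinate ordering, $\lfloor d/2\rfloor/48\le L(R^d_+)\lesssim d^{3/2}\log^2d$.*

*Proof.* Let $F$ be an $L$-Lipschitz rule, and put $b=4\alpha/n$. For $f\in\mathcal G$, with conjugate $f^*$, define the following subset of the span of $K$:

$$A_f=\{(z/b,t):z\in2Q,\ -2n-2\le t\le-f^*(z)\}.$$

Since $f^*\le2n+1$ on $2Q$, these are compact convex sets with $d_H(A_{f_0},A_{f_1})\le\|f_0-f_1\|$. Write $F(A_f)=(z(f)/b,t)$. The map $z$ is $bL$-Lipschitz.

Efficiency with respect to $K$ forces $t=-f^*(z)$. It also forces $z=z(f)$ to minimize

$$u\mapsto f^*(u)+\frac n4\max_j|u_j-z_j|$$

over $2Q$. By the sum rule there are $w\in\partial f^*(z)$ and a normal $\nu$ to $2Q$ at $z$ with $\sum_j|w_j+\nu_j|\le n/4$.

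If $\nu_j\ne0$, then $z_j=2\operatorname{sign}\nu_j$. Since $z\in\partial f(w)$ and $|\partial_jf|\le1$, this implies $w_j=\operatorname{sign}\nu_j$. Therefore $\sum_j|w_j|\le n/4$, and at least half the coordinates of $w$ lie in $[-\frac12,\frac12]$. Proposition 7 gives $bL\ge\sqrt n/12$, as required.

For (a), take $n=d-1$ and $\alpha=a\sqrt n$, and note that $\varepsilon(S)=a/\sqrt{1+a^2}\ge a/\sqrt2$.

For (b), take $n=\lfloor d/2\rfloor$ and the orthonormal vectors

$$(e_{2j-1}-e_{2j})/\sqrt2\quad(1\le j\le n),\qquad(e_1+\dots+e_{2n})/\sqrt{2n}.$$

Their span meets $R^d_+$ in $K$ with $\alpha=\sqrt n$. Also $\varepsilon(R^d_+)=1/\sqrt d$. Both upper bounds come from Theorem 2. □

*Remark.* The proof of Theorem 2 loses no power of $d$. By Theorem 3(a), the constant in Theorem 1 must therefore have order at least $d$.

**8. Conclusion.** Proper efficient points of compact convex sets can be selected with a Lipschitz constant which is almost linear in the dimension, once the aperture of the dual cone is fixed. For the circular cones of Theorem 3(a) this is optimal up to a factor $\log^2d$, as is the underlying selection of subgradients. Two questions are left open: whether any logarithmic factor is needed, and where the constant for the coordinate ordering lies between the orders $d$ and $d^{3/2}\log^2d$.
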